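\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Conditional Orthogonality, One Factor at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Garrabrant's fundamental theorem of finite factored
sets, which identifies conditional orthogonality with conditional independence
in every product distribution. The hard direction rests on one observation: if
two partitions are conditionally independent throughout some nonempty open set
of product distributions, then any factor can be \emph{absorbed} into one of
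them without losing this property. Absorbing the factors in turn divides them
between the two partitions, and this division witnesses orthogonality.
\end{abstract}

\section{Introduction}

\subsection{Orthogonality and Independence}

\citet{G21} introduced finite factored sets as a setting for temporal inference
without graphs. What connects this setting to statistical data is his
fundamental theorem: partitions $X$ and $Y$ are orthogonal given $Z$ exactly
when they are independent given $Z$ in every product distribution. Passing from
orthogonality to independence is a short computation. The difficulty lies in
the converse.

We know of two routes to the converse. The original proof attaches a polynomial
to each event, classifies its divisors, finds its irreducible factors, and
appeals to unique factorization. The second route is taken by \citet{FSM} and,
in measure-theoretic generality, by \citet{M24}. It calls a factor irrelevant
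to $X$ if changing that factor's marginal never changes the conditional
distribution of $X$. One shows that each factor is irrelevant to $X$ or to $Y$,
and then, by a separate argument, that the irrelevant factors are exactly those
outside the history.

Both routes have to work out how the conditioning event ties the factors
together. We will avoid that task by refining $X$ and $Y$, keeping them
independent, until every factor has been joined to one of them. Independence in
a single positive distribution then gives orthogonality at once. We need no
decomposition into irreducibles, no unique factorization, and no probabilistic
characterization of history.

One ingredient is borrowed. The fact that reweighting a factor cannot move the
conditional distributions of both $X$ and $Y$ is a local form of the first step
of the second route, its mutual exclusion principle. It is also close to the
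weak transitivity of binary variables \citep{Y03,P88}.\footnote{In a similar
spirit, \citet{GH90} ask when independence of two variables under all
conditionings forces the variables of a fixed distribution to split into two
independent groups.} Our contribution is to use this fact as the step of an
induction, which replaces the rest of the argument.

\subsection{Overview}

Section~\ref{sec:defs} recalls the definitions and restates orthogonality as a
condition on pairs of points. Section~\ref{sec:absorb} shows how to absorb a
factor. Section~\ref{sec:ft} proves both directions of the theorem, and
Section~\ref{sec:app} discusses a consequence and a further question. The
proofs assume no result from the papers cited above.

\section{Factored Sets and Orthogonality}\label{sec:defs}

The definitions in this section are those of \citet{G21}, in lighter notation.

\subsection{Factors and Chimeras}

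For a partition $X$ of a set $S$, we write $[s]_X$ for the part containing $s$.
The common refinement $X\vee Y$ consists of the nonempty sets $x\cap y$ with
$x\in X$ and $y\in Y$. For $E\subseteq S$, the restriction $X|E$ is the
partition of $E$ into the nonempty sets $x\cap E$.

\begin{definition}[finite factored set]
A finite factored set $F=(S,B)$ consists of a finite set $S$ and a set $B$ of
partitions of $S$, called factors, such that no factor has exactly one part and
$s\mapsto([s]_b)_{b\in B}$ is a bijection from $S$ to $\prod_{b\in B}b$.
\end{definition}

We fix such an $F$ for the rest of the paper. Two points $s$ and $t$
\emph{agree on} $C\subseteq B$ if $[s]_b=[t]_b$ for every $b\in C$.

\begin{definition}[chimera]
For $C\subseteq B$ and $s,t\in S$, the chimera $\chi_C(s,t)$ is the unique
point that agrees with $s$ on $C$ and with $t$ on $B\setminus C$.
\end{definition}

\subsection{History and Conditional Orthogonality}

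\begin{definition}[history]
Let $W$ be a partition of $E\subseteq S$. A set $C\subseteq B$ generates $W$ if
$\chi_C(s,t)\in[s]_W$ for all $s,t\in E$.\footnote{Garrabrant asks that
$\{\chi_C(s,t)\mid s\in v,\ t\in E\}=v$ for each $v\in W$. This is the same
condition, since $\chi_C(s,s)=s$.} The history $h(W)$ is the smallest set that
generates $W$.
\end{definition}

A smallest such set exists, because the finite set $B$ generates $W$, and the
identity $\chi_{C\cap D}(s,t)=\chi_C(\chi_D(s,t),t)$ shows that generating sets
are closed under intersection.

\begin{definition}[conditional orthogonality]
For partitions $X,Y,Z$ of $S$, we write $X\perp^F Y\mid Z$ if $h(X|z)$ and
$h(Y|z)$ are disjoint for every $z\in Z$.
\end{definition}

Unpacking these definitions lets us dispense with histories.

\begin{proposition}\label{prop:split}
Let $X,Y$ be partitions of $S$, and let $E\subseteq S$. Then $h(X|E)$ and
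$h(Y|E)$ are disjoint if and only if some $C\subseteq B$ satisfies
\begin{equation}\label{eq:split}
\chi_C(s,t)\in[s]_X\cap[t]_Y\cap E\qquad\text{for all }s,t\in E.
\end{equation}
\end{proposition}

\begin{proof}
Since $\chi_C(s,t)=\chi_{B\setminus C}(t,s)$, condition \eqref{eq:split} says
that $C$ generates $X|E$ and $B\setminus C$ generates $Y|E$. This makes the
histories disjoint.

Conversely, suppose $C=h(X|E)$ and $D=h(Y|E)$ are disjoint. For $s,t\in E$, the
point $r=\chi_C(s,t)$ lies in $[s]_X\cap E$. It agrees with $t$ on $D$, so also
$r=\chi_D(t,r)\in[t]_Y$.
\end{proof}

\section{Probability and Absorption}\label{sec:absorb}

We turn next to independence that survives small changes to the distribution,
and show that it can always be extended by one more factor.

\subsection{Robust Independence}

\begin{definition}[distribution on a factored set]
A distribution on $F$ is a probability distribution $P$ on $S$ with
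$P(\{s\})=\prod_{b\in B}P([s]_b)$ for every $s\in S$. Equivalently, it is a
product distribution on $\prod_{b\in B}b$.
\end{definition}

Let $\Delta^F$ be the set of distributions on $F$ that give every point
positive probability, with the subspace topology from $\mathbb R^S$. If $S$ is
nonempty, $\Delta^F$ contains the uniform distribution.

\begin{definition}[(robust) independence]
For partitions $X,Y$ of $S$ and a nonempty $E\subseteq S$, we write
$I_P(X,Y\mid E)$ if
\begin{equation}\label{eq:ind}
P(x\cap E)\,P(y\cap E)=P(x\cap y\cap E)\,P(E)
\qquad\text{for all }x\in X,\ y\in Y.
\end{equation}
The pair $(X,Y)$ is robustly independent given $E$ if $I_P(X,Y\mid E)$ holds
for all $P$ in some nonempty open subset of $\Delta^F$.
\end{definition}

For $P\in\Delta^F$, condition \eqref{eq:ind} says that $X$ and $Y$ are
independent in $P(\,\cdot\mid E)$.

\subsection{Absorbing a Factor}

The idea of the first lemma is that a product of two nonconstant affine
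functions is never affine.

\begin{lemma}\label{lem:point}
Suppose $I_P(X,Y\mid E)$ holds for all $P$ in an open set
$U\subseteq\Delta^F$, and let $b\in B$. Then each $P\in U$ satisfies
$I_P(X\vee b,Y\mid E)$ or $I_P(X,Y\vee b\mid E)$.
\end{lemma}

\begin{proof}
Fix $P\in U$, and let $Q=P(\,\cdot\mid E)$. We will reweight the parts of $b$.
For $A\subseteq S$, define a linear form in the weights
$w=(w_a)_{a\in b}\in\mathbb R^b$ by
\[
L_A(w)=\sum_{a\in b}w_a\,Q(A\cap a).
\]
Let $H$ be the affine hyperplane $L_S(w)=1$. It contains the all-ones vector
$\mathbf 1$.

For $w\in H$ with positive entries, let $P_w$ be the distribution with
$P_w(\{s\})$ proportional to $w_{[s]_b}P(\{s\})$. This changes only the term
for $b$ in the product defining $P$, so $P_w\in\Delta^F$. Moreover,
\[
P_w(A\mid E)=L_A(w)/L_S(w)=L_A(w).
\]
Since $P_w$ is continuous in $w$ and $P_{\mathbf 1}=P$, we have $P_w\in U$ for
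$w$ near $\mathbf 1$. Hence, for all $x\in X$ and $y\in Y$,
\begin{equation}\label{eq:affine}
L_x(w)\,L_y(w)=L_{x\cap y}(w)
\end{equation}
on a neighborhood of $\mathbf 1$ in $H$. Both sides are polynomials, so
\eqref{eq:affine} holds on all of $H$.

If some $L_x$ and some $L_y$ were both nonconstant on $H$, the left side of
\eqref{eq:affine} would have degree two on $H$, while the right side has degree
at most one. So either every $L_x$ or every $L_y$ is constant on $H$. By
symmetry, suppose every $L_y$ is. Its value is then $L_y(\mathbf 1)=Q(y)$.

By \eqref{eq:affine}, the linear forms $Q(y)L_x$ and $L_{x\cap y}$ agree on
$H$. A hyperplane that misses the origin spans $\mathbb R^b$, so these forms
have the same coefficients:
\[
Q(x\cap a)\,Q(y)=Q(x\cap a\cap y)
\qquad\text{for all }x\in X,\ a\in b,\ y\in Y.
\]
This is $I_P(X\vee b,Y\mid E)$.
\end{proof}

The side that receives $b$ could depend on $P$. Shrinking the open set removes
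this dependence.

\begin{lemma}[absorption]\label{lem:absorb}
If $(X,Y)$ is robustly independent given $E$, then for every $b\in B$, so is at
least one of $(X\vee b,Y)$ and $(X,Y\vee b)$.
\end{lemma}

\begin{proof}
Let $U$ be a nonempty open set on which $I_P(X,Y\mid E)$ holds. Let $V$ be the
set of $P\in U$ at which $I_P(X\vee b,Y\mid E)$ fails. It is open, because both
sides of \eqref{eq:ind} are continuous in $P$. If $V$ is empty, then
$I_P(X\vee b,Y\mid E)$ holds throughout $U$. Otherwise $V$ is a nonempty open
set, and by Lemma~\ref{lem:point}, $I_P(X,Y\vee b\mid E)$ holds throughout $V$.
\end{proof}

Independence in just one distribution would not be enough for absorption.

\begin{example}
Let $E=S=\{0,1\}^2$, with the two bits as factors. Let $X$ be the first bit,
$b$ the second bit, and $Y$ their sum modulo $2$. In the uniform distribution,
$X$ and $Y$ are independent. But $X\vee b$ determines $Y$, and $Y\vee b$
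determines $X$, so neither side can absorb $b$.
\end{example}

\section{The Fundamental Theorem}\label{sec:ft}

The equivalence of the first two conditions below is the fundamental theorem as
stated by \citet[Section~5.5]{G21}.

\begin{theorem}\label{thm:ft}
For any finite factored set $F=(S,B)$ and any partitions $X,Y,Z$ of $S$, these
three conditions are equivalent.
\begin{enumerate}
\item $X\perp^F Y\mid Z$.
\item $P(x\cap z)\,P(y\cap z)=P(x\cap y\cap z)\,P(z)$ for every distribution
$P$ on $F$ and all $x\in X$, $y\in Y$, $z\in Z$.
\item For every $z\in Z$, the pair $(X,Y)$ is robustly independent given $z$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each condition is a statement about every part of $Z$, so we fix one part $z$.
Parts are nonempty, so $z$ and $S$ are nonempty.

\emph{1 implies 2.} By Proposition~\ref{prop:split}, some $C$ satisfies
\eqref{eq:split} with $E=z$. Consider the map
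\[
\sigma(s,t)=\bigl(\chi_C(s,t),\,\chi_C(t,s)\bigr)
\]
on $S\times S$, which exchanges the coordinates of $s$ and $t$ outside $C$. It
is its own inverse, and it preserves $P(\{s\})P(\{t\})$ for every distribution
$P$ on $F$. By \eqref{eq:split}, it sends each of the sets
\[
(x\cap z)\times(y\cap z)\qquad\text{and}\qquad(x\cap y\cap z)\times z
\]
into the other, so it is a bijection between them. Summing $P(\{s\})P(\{t\})$
over each set gives the required identity.

\emph{2 implies 3.} Take the open set to be all of $\Delta^F$.

\emph{3 implies 1.} Starting from $(X,Y)$, apply Lemma~\ref{lem:absorb} once
for each factor, each time to the pair produced by the previous step. Let $C$
be the set of factors absorbed on the left. The final pair
\[
X'=X\vee\bigvee_{b\in C}b,\qquad Y'=Y\vee\bigvee_{b\in B\setminus C}b
\]
is robustly independent given $z$, so $I_P(X',Y'\mid z)$ holds for some
$P\in\Delta^F$. For any $s,t\in z$, we then have
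\[
P([s]_{X'}\cap[t]_{Y'}\cap z)\,P(z)
=P([s]_{X'}\cap z)\,P([t]_{Y'}\cap z)
\geq P(\{s\})\,P(\{t\})>0.
\]
So there is a point $r\in[s]_{X'}\cap[t]_{Y'}\cap z$. It agrees with $s$ on $C$
and with $t$ on $B\setminus C$, which means that $r=\chi_C(s,t)$. It also lies
in $[s]_X\cap[t]_Y\cap z$. Thus \eqref{eq:split} holds with $E=z$, and by
Proposition~\ref{prop:split}, $h(X|z)$ and $h(Y|z)$ are disjoint.
\end{proof}

\section{Applications and Future Work}\label{sec:app}

\subsection{Generic Distributions}

Condition 3 shows that one typical distribution already displays every
conditional orthogonality, with no spurious independencies. We claim no novelty
for this fact, which also follows from the earlier proofs and parallels the
result of \citet{Meek95} for Bayesian networks.

\begin{corollary}
There is a dense open subset of $\Delta^F$ in which every $P$ has the following
property: for all partitions $X,Y,Z$ of $S$, we have $X\perp^F Y\mid Z$ if and
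only if $I_P(X,Y\mid z)$ holds for every $z\in Z$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:ft}, an orthogonal triple satisfies these independencies in
every $P$. For any other triple, the $P\in\Delta^F$ that satisfy them form a
closed set, whose interior is empty because condition 3 fails. There are
finitely many triples, so removing these closed sets leaves a dense open set.
\end{proof}

\subsection{Infinite Factored Sets}

Our induction ends because there are finitely many factors, and its last step
uses points of positive probability. It therefore does not replace the theory
of \citet{M24}, which allows infinitely many factors and conditioning on
general random elements. We do not know whether absorption can simplify that
theory as well.

\end{document}
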